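# Damped-Bridge Distillation: Global Convergence and the Limit in Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Score distillation aims to turn a pretrained diffusion model into a sampler for the parameters of a forward model. Ramanan and Rajagopalan recently derived two rules from the probability-flow ODE (PF-ODE), the dual bridge and Probability-Flow Distillation (PFD), and proved convergence for isotropic Gaussians under the identity forward model. We first show that the guarantee for PFD does not extend: for every positive quadrature rule over the noise level, some mixture of six Gaussians is a linearly unstable fixed point. We then damp the dual bridge by blending scores. A step of size $\eta$ multiplies the KL divergence by at most $1-\eta$, in every dimension and for every smoothed bounded data distribution, however separated its modes are. Every finite noise horizon still gives a dimension-free geometric rate, and the small-step flow has global solutions with the same rates. Finally, we extend the method to every smooth bounded random forward model. The renderings converge to the target whenever an exact solution has finite entropy relative to the initialization. Up to a KL error of order $\eta$, the parameters converge to the solution with the least such entropy.

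## 1 Introduction

Many uses of a diffusion prior ask for the parameters behind an observation. They are linked to it by a forward model

$$x=g(\theta,\omega),\qquad \omega\sim\xi, \tag{1}$$

such as a renderer with a random camera $\omega$. Given the data distribution $\mu$, the task is to find a law $\pi$ on parameters with $g_\#(\pi\otimes\xi)=\mu$. Score Distillation Sampling (Poole et al., 2022), its inversion-based variant (Lukoianov et al., 2024) and Variational Score Distillation (VSD; Wang et al., 2023) approach this task by moving particles with pretrained scores.

Ramanan & Rajagopalan (2026) asked which distributions such particles reach. They showed that the first two methods are biased, and proposed the dual bridge (DB), which builds on Su et al. (2023) and McAllister et al. (2024), together with its simplification PFD. Let $p$ be the target, $q$ the particle law, and $p_t,q_t$ their versions at noise level $t$. For $g(\theta)=\theta$, VSD, DB and PFD all have the form

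$$\frac{dx}{d\tau}=\int_0^\infty w(t)\,J_t\,\big(\nabla\log p_t-\nabla\log q_t\big)(x_t)\,dt. \tag{2}$$

VSD takes $J_t=I$ and averages over $x_t=x+t\epsilon$. DB takes $x_t=\Phi^q_{0\to t}(x)$, the PF-ODE trajectory of the particles, and $J_t=D\Phi^p_{t\to0}(x_t)$, the Jacobian of the target's reverse flow. PFD keeps this trajectory and sets $J_t=I$. The convergence proofs for DB and PFD cover isotropic Gaussians. Two questions remain. Does some PF-ODE rule converge for general targets and forward models? And when many laws $\pi$ explain the data, which one does it find?

In this work, we answer both. PFD is not such a rule, since its target can be linearly unstable (Theorem 2). We introduce Damped-Bridge Distillation (DBD), which contracts the KL divergence at a rate independent of the target and the dimension (Theorem 3). Its small-step limit is the DB formula evaluated along the *target's* trajectory (Theorem 4). For a general forward model, a mirrored version matches the data and, as the step size decreases, selects the solution closest to the initialization in relative entropy (Theorem 5).

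The closest guarantees known to us are local or need more than scores. Stéphanovitch & Aamari (2026) prove exponential convergence of a multiscale score-difference flow for targets near the uniform or Gaussian law. Kim et al. (2026) obtain global convergence, under regularity assumptions, by adding a strong optimal transport term to VSD. Barrier-free rates hold for birth–death dynamics (Lu et al., 2019), which use the density ratio. They also hold on bounded domains for the flow of Gan et al. (2026), which solves a Poisson equation involving that ratio.

Several ingredients are borrowed. Lemma 1 is the density formula for deterministic guidance (Jiang & Ma, 2026), whose correction term is the Feynman–Kac weight of Skreta et al. (2025). Bai et al. (2025) invert and denoise with different scores inside a sampler. Section 5 draws on expectation–maximization (EM), as explained there.

## 2 Preliminaries

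### 2.1 Targets and noise

Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_d)$, and write $p_t=p*\varphi_t$. Fix a radius $R$ and a smallest noise level $\rho>0$, and put $\rho_t=\sqrt{\rho^2+t^2}$. We use two classes of probability densities.

- $\mathcal P$ consists of all $\mu*\varphi_\rho$ with $\mu$ supported in the centered ball of radius $R$. The target $p$ is any member of $\mathcal P$.
- $\mathcal C\supset\mathcal P$ consists of all $\varphi_\rho e^f$ with $f$ smooth and every derivative of $f$ of order at least one bounded. These bounds never enter our rates.

We write $D_2(q\|p)=\log\int q^2/p$ for the Rényi divergence, which dominates $D_{\rm KL}(q\|p)$.

For $p\in\mathcal P$, the inequality $\mathrm{Ent}_{p_t}(u^2)\le2\Lambda_t\,\mathbb E_{p_t}|\nabla u|^2$ holds with $\Lambda_t=6(4R^2+\rho_t^2)e^{4R^2/\rho_t^2}$ (Chen et al., 2021). When $\rho_t>R$, it also holds with $\Lambda_t=\rho_t^4/(\rho_t^2-R^2)$, by the Bakry–Émery criterion. Taking the smaller value gives the dimension-free constant

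$$\kappa_T:=\exp\Big(-\int_0^T\frac{t}{\Lambda_t}\,dt\Big)<1,\qquad \kappa_T\le\frac{\sqrt e\,\max(R,\rho)}{\rho_T}. \tag{3}$$

For $p\in\mathcal P$ and $q\in\mathcal C$, noise contracts both divergences (Chen et al., 2022; see Appendix A):

$$D_{\rm KL}(q_T\|p_T)\le\kappa_T^2\,D_{\rm KL}(q\|p),\qquad D_2(q_T\|p_T)\le\kappa_T\,D_2(q\|p). \tag{4}$$

### 2.2 Guided probability-flow ODE

Put $\ell_t=\log(q_t/p_t)$ and $\ell=\ell_0$. For $\beta\in[0,1]$, let $\Phi^\beta$ be the flow of

$$\frac{dx_t}{dt}=-t\,\big[(1-\beta)\nabla\log p_t+\beta\,\nabla\log q_t\big](x_t). \tag{5}$$

The cases $\beta=0$ and $\beta=1$ are the PF-ODE flows $\Phi^p$ and $\Phi^q$. We allow the horizon $T=\infty$, which corresponds to a schedule ending in pure noise. In that case $\Phi^\beta_{0\to\infty}=\lim_{t\to\infty}\Phi^\beta_{0\to t}/\rho_t$, $p_\infty=q_\infty=\mathcal N(0,I_d)$ and $\ell_\infty=0$. Define

$$S^\beta_T(x)=\int_0^T t\,\big|\nabla\ell_t(\Phi^\beta_{0\to t}(x))\big|^2dt. \tag{6}$$

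**Lemma 1.** *Let $p,q\in\mathcal C$ and $T\in(0,\infty]$. Then $Y=\Phi^\beta_{0\to T}$ is a diffeomorphism. The maps $Y$, $Y^{-1}$, $\ell_T$ and $S_T^\beta$ have bounded derivatives of every order at least one, and*

$$\log\frac{p_T(Y(x))\det DY(x)}{p(x)}=\beta\big(\ell(x)-\ell_T(Y(x))\big)+\beta(1-\beta)\,S^\beta_T(x). \tag{7}$$

## 3 Analysis of PFD

In this section and the next, $g$ is the identity.

### 3.1 PFD can be repelled by its target

Displace particles $x\sim p$ by a small field $u(x)$. The first-order change of $\log q_t$ is the function $h_t$ below. The score difference vanishes at $q=p$, so the change of the trajectory does not contribute at first order. The linearization of PFD is therefore $du/d\tau=-Au$, where

$$(Au)(x)=\int\nabla h_t\big(\Phi^p_{0\to t}(x)\big)\,w(dt),\qquad h_t(y)=\frac{\mathbb E_{z\sim p}\big[u(z)\cdot\nabla_z\varphi_t(y-z)\big]}{p_t(y)}. \tag{8}$$

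We let the weight be a measure, to include the quadrature rules used in practice.

**Theorem 2.** *Let $w$ be a nonzero finite positive measure with compact support in $(0,\infty)$. There is a mixture $p$ of six Gaussians in $\mathbb R^2$, with a common isotropic covariance, for which $A$ has a negative eigenvalue on $L^2(p;\mathbb R^2)$.*

The growing mode changes the distribution, because $Au\ne0$ forces $h_t\neq0$. The example is small compared with the lowest noise level in use, and consists of three columns with alternating skewness. Inversion turns each column into a Gaussian separately. The force that should correct the third moment then reaches the particles with the wrong sign.

### 3.2 PFD and VSD have no uniform dissipation rate

Take $p=\frac12\mathcal N(-R,\rho^2)+\frac12\mathcal N(R,\rho^2)$, and let $q$ have the weights $\frac14,\frac34$ instead. Then $q/p=1+\frac12\tanh(Rx/\rho^2)$. The velocity $v$ of either method satisfies $|v|\le(2R/\rho^2)\int w$, so

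$$\Big|\frac{d}{d\tau}D_{\rm KL}(q\|p)\Big|=\big|\mathbb E_p[v\,(q/p)']\big|\le\frac{R^2}{\rho^4}\,e^{-R^2/2\rho^2}\int w .$$

As $R\to\infty$, the divergence itself tends to a positive constant. Hence, for any integrable weight, neither method satisfies $dD_{\rm KL}/d\tau\le-c\,D_{\rm KL}$ with $c>0$ independent of the target.

## 4 Damped-Bridge Distillation

DB computes a full bridge and then moves a fraction of the way along the resulting chord. We apply the fraction to the scores. For a step size $\eta\in(0,1)$ and a horizon $T$, DBD inverts with the blended score and returns with the pretrained one:

$$x^+=\Phi^p_{T\to0}\big(\Phi^{\eta}_{0\to T}(x)\big). \tag{9}$$

The step is deterministic, uses three score evaluations per ODE node, and fixes every particle when $q=p$. By Lemma 1, the law $q^+$ of $x^+$ satisfies

$$\log\frac{q^+}{p}(x^+)=(1-\eta)\,\ell(x)+\eta\,\ell_T\big(\Phi^\eta_{0\to T}(x)\big)-\eta(1-\eta)\,S^\eta_T(x). \tag{10}$$

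The last term is usually treated as the error of guidance. Here its sign is favorable for every particle.

**Theorem 3.** *Let $p\in\mathcal P$ and $\eta\in(0,1)$.*

*(a) If $q\in\mathcal C$ and $T\in(0,\infty]$, then $q^+\in\mathcal C$ and*

$$D_{\rm KL}(q^+\|p)\le D_{\rm KL}(q\|p)-\eta\,\mathbb E_qS^\eta_T, \tag{11}$$

$$D_2(q^+\|p)\le\Big(1-\frac\eta2(1-\kappa_T)\Big)D_2(q\|p). \tag{12}$$

*(b) Let $T=\infty$ and let $q$ be any law. Suppose that the step uses the scores of some $\hat q\in\mathcal C$ in place of those of $q$. Then*

$$D_{\rm KL}(q^+\|p)\le(1-\eta)\,D_{\rm KL}(q\|p)+\eta\,D_{\rm KL}(q\|\hat q). \tag{13}$$

With exact scores and $T=\infty$, $k$ steps multiply the KL divergence by at most $(1-\eta)^k$. Every $T>0$ gives geometric convergence in $D_2$, and the factor in (12) is at most $1-\eta/4$ once $T\ge4\max(R,\rho)$. Errors of the auxiliary model do not accumulate: if $D_{\rm KL}(q\|\hat q)\le\delta$ at every step, (13) gives a limiting error of at most $\delta$.

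For $\eta=1$ and $T=\infty$, the step would be the bridge of Su et al. (2023) and would reach $p$ at once. Distillation moves particles gradually, so the relevant regime is $\eta\to0$. Draw the horizon at each step from a law $\lambda$ on $(0,\infty]$, and put $w(t)=t\,\lambda((t,\infty])$. The uniform law on $[0,1]$ gives the weight $t(1-t)$ of Ramanan & Rajagopalan (2026). The limiting velocity is

$$v[q](x)=\int_0^\infty w(t)\,D\Phi^p_{t\to0}(x_t)\,\big(\nabla\log p_t-\nabla\log q_t\big)(x_t)\,dt,\qquad x_t=\Phi^p_{0\to t}(x). \tag{14}$$

**Theorem 4.** *Let $p\in\mathcal P$, and let $q^0$ be any law with $D_{\rm KL}(q^0\|p)<\infty$. The equation $\partial_\tau q^\tau+\nabla\cdot(q^\tau v[q^\tau])=0$ has a weakly continuous distributional solution on $[0,\infty)$, starting from $q^0$, such that*

$$D_{\rm KL}(q^\tau\|p)\le e^{-\lambda(\{\infty\})\tau}D_{\rm KL}(q^0\|p),\qquad D_2(q^\tau\|p)\le e^{-(1-\mathbb E_\lambda\kappa_T)\tau/2}D_2(q^0\|p). \tag{15}$$

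**Comparison with DB and PFD.** Equation (14) differs from DB only in using $\Phi^p_{0\to t}$ in place of $\Phi^q_{0\to t}$. This also removes the cost that motivated dropping the Jacobian. Averaging DB over $N$ horizons takes a separate reverse solve for each, or $O(N^2)$ evaluations. In (14), all Jacobians belong to one trajectory, so a single backward tangent solve gives the integral with $O(N)$ Jacobian–vector products.

## 5 Distribution matching in parameter space

Now let $\theta\in\mathbb R^n$. Assume that $|g|\le R$ and that $g$ is smooth in $\theta$, with each derivative bounded uniformly in $(\theta,\omega)$. Let $q$ be the law of the noisy rendering $x=g(\theta,\omega)+\rho\epsilon$ for $\theta\sim\pi$, and let $p=\mu*\varphi_\rho$. Gaussian convolution is injective, so $q=p$ exactly when $\pi$ belongs to

$$\Pi=\{\pi:\ g_\#(\pi\otimes\xi)=\mu\}.$$

Start from $\pi^{(0)}=\mathcal N(0,I_n)$, or from any member of the class $\mathcal C$ built on this Gaussian. At each step, every particle draws a noisy rendering $x$ and computes

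$$x^+=\Phi^{1-\eta}_{T\to0}\big(\Phi^q_{0\to T}(x)\big), \tag{16}$$

$$\theta^+=\Phi^{\pi(\cdot|x^+)}_{\infty\to0}\big(\Phi^{\pi(\cdot|x)}_{0\to\infty}(\theta)\big). \tag{17}$$

Equation (16) mirrors (9): it inverts with the particle score and returns with a fraction $\eta$ of the target score. Equation (17) replaces the chain rule. It bridges between the conditional laws of the particles given the old and the new rendering. This requires one more auxiliary model, a conditional score on parameters, which denoising score matching can learn from the pairs $(\theta,x)$. No particle moves when $q=p$.

Suppose that some member of $\Pi$ has finite entropy relative to $\pi^{(0)}$. Since $\Pi$ is convex and closed in total variation, there is a unique minimizer (Csiszár, 1975, Theorem 2.1):

$$\pi^\dagger=\arg\min_{\pi\in\Pi}D_{\rm KL}(\pi\|\pi^{(0)}),\qquad H=D_{\rm KL}(\pi^\dagger\|\pi^{(0)}). \tag{18}$$

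**Theorem 5.** *Fix $\eta\in(0,1)$ and $T\in(0,\infty]$. The iteration (16)–(17) is well defined. Let $\pi^{(k)}$ and $q^{(k)}$ be the laws of the parameters and of the noisy renderings after $k$ steps.*

*(a) For every $\pi^\star\in\Pi$, the sequence $D_{\rm KL}(\pi^\star\|\pi^{(k)})$ is non-increasing. Moreover,*

$$\sum_{k\ge0}D_{\rm KL}(p\|q^{(k)})\le\frac{H}{c_T\,\eta},\qquad c_\infty=1,\quad c_T=\frac{1-\kappa_T^2}{(1+R^2/4\rho^2)^2}\ \text{ for }T<\infty. \tag{19}$$

*(b) For a constant $C$ depending only on $d$, $R/\rho$ and $T/\rho$,*

$$\lim_{k\to\infty}D_{\rm KL}(\pi^\dagger\|\pi^{(k)})\le C\,\eta\,H. \tag{20}$$

No convexity or injectivity of $g$ is assumed. By (a), $q^{(k)}\to p$, and for $T=\infty$ the average error over $N$ steps is at most $H/(\eta N)$. By (b), in the small-step limit the method changes the initialization only as much as the data require.

**Comparison with EM.** For $\eta=1$ and $T=\infty$, the law of $\theta^+$ would be the EM update, which has been used to learn diffusion priors from corrupted data (Rozet et al., 2024; Hosseintabar et al., 2025). The telescoping argument in (a) is the classical one for EM (Csiszár & Tusnády, 1984). Minimum-entropy limits are classical for multiplicative algorithms on finite spaces (Byrne, 1993). Theorem 5 shows that a small, score-only particle update has both properties on a continuous space and at any noise horizon.

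## 6 Conclusion

Dropping the Jacobian of the dual bridge can make the target linearly unstable. Damping the bridge in score space gives global convergence at dimension-free rates, and identifies the distribution induced over the parameters of a general forward model.

Our results concern the infinite-particle limit with exact ODE solves, and we report no experiments. Scores are exact except in Theorem 3(b), where the auxiliary model must still be the score family of some density. Theorem 5 relies on (17) and does not cover the chain-rule update. We do not prove uniqueness in Theorem 4. Theorem 2 leaves open whether PFD converges for weights that extend down to $t=0$.

## A Proof of Lemma 1

**Coordinates.** Put $y=x_t/\rho_t$ and $s=\log(\rho_t/\rho)$. In these coordinates we index all objects by $s$ and measure $T$ on the same scale. Let $\gamma$ be the standard Gaussian density. Noising becomes the semigroup $P_sF(y)=\mathbb EF(e^{-s}y+\sqrt{1-e^{-2s}}\,\epsilon)$, with generator $\mathcal L=\Delta-y\cdot\nabla$. Thus $p_s=\gamma e^{f_s}$ with $f_s=\log P_se^{f_0}$, and $q_s=\gamma e^{f_s+\ell_s}$. Equations (5) and (6) become

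$$\dot Y_s=-\nabla m_s(Y_s),\qquad m_s=f_s+\beta\ell_s,\qquad S_T^\beta=\int_0^T|\nabla\ell_s(Y_s)|^2ds .$$

**Regularity.** A derivative of $f_s$ of order $j\ge1$ is $e^{-js}$ times a polynomial in moments of derivatives of $f_0$ under a probability measure. Hence $\|\nabla^jf_s\|_\infty\le C_je^{-js}$, and the same holds for $\ell_s$. Both functions tend to zero locally uniformly as $s\to\infty$. The bounds are integrable in $s$. By Grönwall's inequality, $Y_s-\mathrm{id}$ and $Y_s^{-1}-\mathrm{id}$ are therefore bounded with all their derivatives, uniformly in $s$, and converge as $s\to\infty$. This gives the regularity claims.

**The identity.** Both $f_s$ and $f_s+\ell_s$ solve $\partial_sF=\mathcal LF+|\nabla F|^2$. Their convex combination therefore solves

$$\partial_sm=\mathcal Lm+|\nabla m|^2+\beta(1-\beta)|\nabla\ell|^2 .$$

Liouville's formula gives $\frac{d}{ds}\log\big(\gamma(Y_s)\det DY_s\big)=-\mathcal Lm_s(Y_s)$. Consequently,

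$$\frac{d}{ds}\Big[m_s(Y_s)+\log\big(\gamma(Y_s)\det DY_s\big)\Big]=\beta(1-\beta)|\nabla\ell_s(Y_s)|^2 .$$

Integrating over $[0,T]$ gives (7). The case $T=\infty$ follows by taking limits. ∎

We record two further facts. If $p,q\in\mathcal P$, then $\nabla f_s$ and $\nabla^2f_s$ are the mean and covariance of $e^{-s}z/\rho$ under a tilt of $\mu(dz)$, and likewise for $q$. With $L=R/\rho$, this gives

$$|\nabla f_s|\le Le^{-s},\qquad\nabla^2f_s\succeq0,\qquad|\nabla\ell_s|\le2Le^{-s},\qquad\|\nabla^2\ell_s\|_{\rm op}\le L^2e^{-2s}. \tag{21}$$

For (4), return to the original coordinates and put $u=q_t/p_t$. Then $\frac{d}{dt}D_{\rm KL}(q_t\|p_t)=-t\,\mathbb E_{q_t}|\nabla\log u|^2$ and $\frac{d}{dt}\mathbb E_{p_t}u^2=-2t\,\mathbb E_{p_t}|\nabla u|^2$. Apply the log-Sobolev inequality to $\sqrt u$ and to $u$. In the second case, use $\mathrm{Ent}(u^2)\ge\mathbb Eu^2\log\mathbb Eu^2$, which follows from Jensen's inequality and $\mathbb Eu=1$.

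## B Proof of Theorem 2

Let $P$ be a finite mixture of unit-variance Gaussians in $\mathbb R^2$, invariant under $x_1\mapsto-x_1$, and put $Z=\Phi^P_{0\to\infty}$. We take $p$ to be the law of $rx$, for $x\sim P$ and small $r>0$, and identify $L^2(p)$ with $L^2(P)$. We restrict $A$ to the invariant subspace of fields that commute with the reflection.

**Reduction to a determinant.** By scaling and Appendix A, $\Phi^p_{0\to t}(rx)=r\,\Phi^P_{0\to t/r}(x)$ tends to $tZ(x)$ as $r\to0$, and is bounded by $C(1+|x|)$. The ratio $\varphi_t/p_t$ tends to $1$ and its gradient tends to $0$, with both bounded by $e^{C(1+|y|)}$. These statements are uniform for $t$ in the support of $w$. Insert into (8) the Hermite expansion

$$\varphi_t(y-z)=\varphi_t(y)\sum_\alpha\frac{z^\alpha H_\alpha(y/t)}{\alpha!\,t^{|\alpha|}},$$

and keep the terms with $|\alpha|\le3$. By symmetry, only the five monomials $x_2,\ x_1^2,\ x_2^2,\ x_1^2x_2,\ x_2^3$ contribute. We obtain

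$$Au=\sum_\alpha r^{|\alpha|-1}\,\mathbb E_P[u\cdot\nabla x^\alpha]\,W^r_\alpha+E_ru . \tag{22}$$

By dominated convergence, $W_\alpha^r\to c_\alpha\nabla H_\alpha(Z)$ in $L^2(P)$, where $c_\alpha=\int t^{-|\alpha|-1}w(dt)/\alpha!>0$. Taylor's theorem bounds the kernel of $E_r$ at $(x,x')$ by $Cr^3|x'|^3e^{C(1+|x|)(1+r|x'|)}$. For small $r$, its Hilbert–Schmidt norm is therefore $O(r^3)$.

Write (22) as $A=WDV+E_r$, where $V$ takes the five moments and $D=\mathrm{diag}(r^{|\alpha|-1})$. For $\zeta$ in a compact subset of $(0,\infty)$ and small $r$, the operator $\zeta r^2+E_r$ is invertible. So $-\zeta r^2$ is an eigenvalue of $A$ exactly when

$$\det\Big(\zeta r^2D^{-1}+V\big(I+E_r/(\zeta r^2)\big)^{-1}W\Big)=0 . \tag{23}$$

As $r\to0$, the left side tends to $\det(\zeta Q+M\,\mathrm{diag}(c_\alpha))$. Here $Q=\mathrm{diag}(0,0,0,1,1)$ and $M_{\alpha\alpha'}=\mathbb E_P[\nabla x^\alpha\cdot\nabla H_{\alpha'}(Z)]$. This quadratic in $\zeta$ has the sign of $\det M$ near zero. For large $\zeta$ it has the sign of $\det M'$, where $M'$ is the leading $3\times3$ block. By the intermediate value theorem, it suffices to find $P$ with $\det M<0<\det M'$.

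**The mixture.** Draw $j\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Given $j$, draw $x_1\sim\mathcal N(Bj,1)$ and $x_2\sim\nu_j$ independently. Here $\nu_0=\frac34\mathcal N(-b,1)+\frac14\mathcal N(a-b,1)$, and $\nu_{\pm1}$ is its image under $x_2\mapsto-x_2$. Fix $a,b$ and let $B\to\infty$. We need two limits.

First, $Z_2-z_j(x_2)\to0$ in probability, where $z_j$ is the increasing map from $\nu_j$ to $\mathcal N(0,1)$. Indeed, on $[0,t_*]$ the score of $P_t$, recentered at column $j$, converges locally uniformly to the noised score of $\mathcal N(0,1)\otimes\nu_j$. The flows therefore converge. After $t_*$, the second normalized coordinate of either flow moves by at most $C/t_*$, because the second coordinates of the centers are bounded independently of $B$. The product flow ends at $z_j(x_2)$ in that coordinate, and we let $t_*\to\infty$.

Second, $(j,Z_1)$ converges in law to the monotone coupling. To see this, fix $\delta>0$ and divide space by $B$. The flow from time $\delta B$ to $\infty$ converges locally uniformly to that of three atoms on the first axis. The first coordinate of this limit is an increasing function of the first coordinate alone. Before time $\delta B$, Tweedie's formula bounds the $L^2$ speed by $\sqrt2$. So at time $\delta B$ the rescaled first coordinate equals $j+O(\delta+1/B)$ in $L^2$. Under any limit law, $j$ thus agrees with a non-decreasing function of $Z_1$ with probability $1-O(\delta^2)$, and we let $\delta\to0$. In the limit, $j=\operatorname{sign}(Z_1)\mathbf 1_{|Z_1|>c}$, where $c>0$ is the upper Gaussian quartile.

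**The sign.** Divide the rows of $M$ for $x_1^2$ and $x_1^2x_2$ by $B$ and $B^2$. Up to positive factors and errors tending to zero in $L^2$, the row and column fields are

$$(0,1),\ (j,0),\ (0,x_2),\ (0,j^2),\ (0,x_2^2)$$

and

$$(0,1),\ (Z_1,0),\ (0,Z_2),\ (2Z_1Z_2,\,Z_1^2-1),\ (0,Z_2^2-1).$$

All their moments are bounded uniformly in $B$. In the limit, $Z_2$ is standard Gaussian given $j$, and $(x_2,Z_2)$ has a symmetric law. With $*$ denoting bounded entries, the rescaled matrix is

$$\begin{pmatrix}1&0&0&0&0\\0&\mathbb E[jZ_1]&0&*&0\\ *&0&\mathbb E[x_2Z_2]&*&0\\ *&0&0&\mathbb E[j^2(Z_1^2-1)]&0\\ *&0&0&*&\mathbb E[x_2^2(Z_2^2-1)]\end{pmatrix}+o(1).$$

The determinants of the displayed matrix and of its leading block are the products of their diagonal entries. The second and third entries are positive by monotonicity. The fourth is $2c\,\phi(c)>0$, with $\phi$ the standard normal density.

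Let $G$ be the increasing map from $z\sim\mathcal N(0,1)$ to $\frac34\mathcal N(0,1)+\frac14\mathcal N(a,1)$. The last entry is

$$\mathbb E[G(z)^2(z^2-1)]-2b\,\mathbb E[G(z)(z^2-1)].$$

As $a\to\infty$, $G/a\to\mathbf 1_{z>c}$ in $L^2$, so $\mathbb E[G(z)(z^2-1)]/a\to c\,\phi(c)>0$. Choose $a$ large, and then $b$ so large that the last entry is negative. Taking $B$ large and finally $r$ small completes the proof. ∎

## C Proof of Theorem 3

Let $Y=\Phi^\eta_{0\to T}$, and let $\nu=(p_T\circ Y)\det DY$ be the density that $Y$ pushes onto $p_T$. The diffeomorphism (9) pushes $\nu$ onto $p$ and $q$ onto $q^+$. Hence $u(x):=\log(q^+/p)(x^+)$ equals $\log(q/\nu)(x)$, and (7) gives (10). The regularity part of Lemma 1 then shows that $q^+\in\mathcal C$.

Since $qe^{-u}=\nu$, for every real $m$ we have

$$\mathbb E_q\,e^{m\,\ell_T(Y)-u}=\mathbb E_{p_T}\,e^{m\,\ell_T}. \tag{24}$$

For $m=1$, the right side is $1$. Jensen's inequality gives $\mathbb E_q\ell_T(Y)\le\mathbb E_qu=D_{\rm KL}(q^+\|p)$. Take the expectation of (10), insert this bound and divide by $1-\eta$. This proves (11).

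Next, drop the last term of (10) and put $a=\eta/(2-\eta)$. Rearranging gives $u\le(1-a)\ell+a\,(2\ell_T(Y)-u)$. Hölder's inequality and (24) with $m=2$ yield

$$D_2(q^+\|p)=\log\mathbb E_qe^u\le(1-a)\,D_2(q\|p)+a\,D_2(q_T\|p_T).$$

Now (4) and $a\ge\eta/2$ give (12).

For (b), apply Lemma 1 to the pair $p,\hat q$ with $T=\infty$. The step pushes a probability density $\nu\ge p^{1-\eta}\hat q^{\,\eta}$ onto $p$. Therefore $D_{\rm KL}(q^+\|p)=D_{\rm KL}(q\|\nu)$, which is at most the right side of (13). ∎

## D Proof of Theorem 4

We use the coordinates of Appendix A and write $X_s$ for the flow of $p$. Put

$$b_s[q](z)=-(DX_s(z))^{-1}\nabla\ell_s(X_s(z)),\qquad\bar\lambda(s)=\lambda((s,\infty]).$$

Then (14) reads $v[q]=\int_0^\infty\bar\lambda(s)\,b_s[q]\,ds$. We construct the solution as a limit of (9).

**The scheme.** By the law of large numbers, we can fix horizons $T_0,T_1,\dots$ whose empirical laws converge to $\lambda$, and for which the empirical means of $\kappa_{T_k}$ and $\mathbf 1_{T_k=\infty}$ converge to their expectations. By truncating and mollifying $q^0/p$, choose $q^{(0)}\in\mathcal C$, depending on $\eta$, that converges to $q^0$ together with both divergences as $\eta\to0$. Let $q^{(k)}$ be the iterates with horizons $T_k$. By (11), for small $\eta$ they lie in

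$$\mathcal K=\{q:\ D_{\rm KL}(q\|p)\le D_{\rm KL}(q^0\|p)+1\}.$$

This set is weakly compact and has bounded first moments.

Within step $k$, put $Z_s=X_s^{-1}(Y_s(x))$ for $x\sim q^{(k)}$. Then $Z_0=x$ and $Z_{T_k}=x^+$. The chain rule gives $\dot Z_s=\eta\,b_s[q^{(k)}](Z_s)$, as in Theorem 4 of Ramanan & Rajagopalan (2026). Since $(DX_s)^{-1}$ is uniformly bounded, summing (11) gives

$$\sum_k\eta\,\mathbb E\int_0^{T_k}\big|b_s[q^{(k)}](Z_s)\big|^2ds\le C,\qquad\text{and hence}\qquad\mathbb E|Z_s-x|^2\le C\eta s . \tag{25}$$

**The field.** Let $\hat x_s(y)$ be the posterior mean under $q$. Then

$$\nabla(f_s+\ell_s)(y)=\frac{e^{-s}\hat x_s(y)-e^{-2s}y}{1-e^{-2s}} .$$

Write $\hat x_s(y)$ as a ratio of integrals of the kernel $\exp\big(-|y-e^{-s}x|^2/(2-2e^{-2s})\big)$. The numerator is bounded by the first moment of $q$. For $s\ge\delta>0$ and bounded $y$, tightness bounds the denominator from below, uniformly on $\mathcal K$. It follows that $b_s[q](z)$ is continuous on $(0,\infty)\times\mathcal K\times\mathbb R^d$. It is also bounded by $C_\delta e^{-s}$ for $s\ge\delta$ and $z$ in a fixed compact set.

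**Compactness.** For $\psi\in C_c^\infty$,

$$\int\psi\,d\big(q^{(k+1)}-q^{(k)}\big)=\eta\,\mathbb E\int_0^{T_k}\big(\nabla\psi\cdot b_s[q^{(k)}]\big)(Z_s)\,ds . \tag{26}$$

Sum this over $h/\eta$ consecutive steps. By (25) and Cauchy–Schwarz, the range $s<\delta$ contributes at most $C\sqrt{\delta h}$. The range $s\ge\delta$ contributes at most $C_\delta h$. The Arzelà–Ascoli theorem gives a sequence $\eta\to0$ along which $q^{(\lfloor\tau/\eta\rfloor)}$ converges in $\mathcal K$, locally uniformly in $\tau$, to a continuous curve $q^\tau$. Theorem 3 and lower semicontinuity of the divergences give (15).

**The equation.** Let $\Gamma_s[q]$ be either $\nabla\psi\cdot b_s[q]$ or $\chi\,|b_s[q]|^2$, with $\chi\in C_c$ and $0\le\chi\le1$. For each $\delta>0$,

$$\sum_{k\eta<\tau}\eta\,\mathbb E\int_\delta^\infty\mathbf 1_{s<T_k}\,\Gamma_s[q^{(k)}](Z_s)\,ds\ \longrightarrow\ \int_0^\tau\!\!\int_\delta^\infty\bar\lambda(s)\,\mathbb E_{q^\sigma}\Gamma_s[q^\sigma]\,ds\,d\sigma . \tag{27}$$

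Indeed, (25), uniform continuity and the bound $C_\delta e^{-s}$ allow us to replace $Z_s$ by $x$. Each summand is then $\eta$ times a continuous function of $(q^{(k)},T_k)\in\mathcal K\times[0,\infty]$. The measures $\sum_k\eta\,\delta_{(k\eta,T_k)}$ converge to $d\sigma\otimes\lambda$, which gives (27).

With the second choice of $\Gamma$, (25) and monotone convergence give $\int_0^\tau\!\int_0^\infty\bar\lambda(s)\,\mathbb E_{q^\sigma}|b_s[q^\sigma]|^2ds\,d\sigma\le C$. So for the first choice, the integral in (27) converges absolutely down to $\delta=0$. Sum (26), apply (27) and let $\delta\to0$. We obtain

$$\int\psi\,d(q^\tau-q^0)=\int_0^\tau\mathbb E_{q^\sigma}\big[\nabla\psi\cdot v[q^\sigma]\big]\,d\sigma ,$$

which is the weak form of the equation. ∎

## E Proof of Theorem 5

We use the coordinates of Appendix A for the estimates. Constants $C$ depend only on $d$, $L=R/\rho$ and $T$. We first need a comparison of divergences, in the spirit of Jia et al. (2023).

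**Lemma 6.** *For $p,q\in\mathcal P$, we have $\mathbb E_p[\cosh6\ell-1]\le C\,D_{\rm KL}(p\|q)$.*

*Proof.* Let $E=\{|\ell|>1\}$ and $G=(\cosh6\ell-\cosh6)_+$. By (21), $|\nabla G|\le C(G+\mathbf 1_E)$. For the field $a(x)=x/\sqrt{1+|x|^2}$, integration by parts gives

$$\mathbb E_p[G\,a\cdot(x-\nabla f_0)]=\mathbb E_p[G\,\nabla\cdot a+a\cdot\nabla G].$$

Hence $\mathbb E_p[|x|G]\le C_1(\mathbb E_pG+p(E))$. The region $|x|>2C_1$ therefore contributes at most $\frac12(\mathbb E_pG+p(E))$ to $\mathbb E_pG$. Since $|\ell(x)|\le2L|x|+L^2/2$, we have $\mathbb E_pG<\infty$, and $G\le C\mathbf 1_E$ on the remaining ball. Thus $\mathbb E_pG\le C\,p(E)$, and so $\mathbb E_p[\cosh6\ell-1]\le C\,\mathbb E_p\min(\ell^2,1)$. Finally, $\min(\ell^2,1)\le C(e^\ell-1-\ell)$ and $\mathbb E_p[e^\ell-1-\ell]=D_{\rm KL}(p\|q)$. ∎

**The law of one step.** Since $|g|\le R$, we have $q\in\mathcal P$. Let $Y=\Phi^{1-\eta}_{0\to T}$ and $S=S_T^{1-\eta}$. The law of $x^+$ in (16) has density $(q_T\circ Y)\det DY$. By (7), this density is $rq$, where

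$$r=e^{\eta F},\qquad F=\ell_T(Y)-\ell+(1-\eta)S . \tag{28}$$

Given $x$, the inner variable in (17) is standard Gaussian. It is therefore independent of $x^+$, and $\theta^+$ has conditional law $\pi(\cdot|x^+)$ given $x^+$. Bayes' rule gives

$$\pi^+=\pi\cdot Kr,\qquad Kr(\theta)=\mathbb E[r(x)\mid\theta]=\mathbb E_\omega\big[(r*\varphi_\rho)(g(\theta,\omega))\big]. \tag{29}$$

The function $F$ grows at most linearly, so $r*\varphi_\rho$ is smooth and positive. Hence $\log Kr$ is bounded with bounded derivatives, and $\pi^+$ stays in the class $\mathcal C$ on $\mathbb R^n$. The same argument, with $\varphi_\rho(x-\cdot)$ in place of $r*\varphi_\rho$, applies to each posterior $\pi(\cdot|x)$. By Lemma 1 and induction, all the flows in (17) exist.

**Proof of (a).** For $\pi^\star\in\Pi$, Jensen's inequality gives $\mathbb E_{\pi^\star}\log Kr\ge\mathbb E_p\log r=:\delta$. Thus

$$D_{\rm KL}(\pi^\star\|\pi^+)\le D_{\rm KL}(\pi^\star\|\pi)-\delta . \tag{30}$$

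For $T=\infty$, (28) gives $\delta\ge\eta\,D_{\rm KL}(p\|q)$ directly.

For any $T$, the map $Y$ pushes $rq$ onto $q_T$, so $\mathbb E_p[r\,e^{\ell-\ell_T(Y)}]=1$. Jensen's inequality gives $\mathbb E_p[\ell_T(Y)-\ell]\ge\delta$. Then (28) yields $\delta\ge\eta\delta+\eta(1-\eta)\mathbb E_pS$, that is, $\delta\ge\eta\,\mathbb E_pS$.

To bound $\mathbb E_pS$ from below, compare $Y_s$ with the flow $X_s$ of $p$ from the same starting point. Since $f_s$ is convex, $\frac{d}{ds}|Y_s-X_s|\le|\nabla\ell_s(Y_s)|$. Hence $|Y_s-X_s|\le\sqrt{sS}$. By (21) and Minkowski's inequality,

$$\Big(\int_0^T|\nabla\ell_s(X_s)|^2ds\Big)^{1/2}\le\sqrt S\,\Big(1+L^2\Big(\int_0^\infty se^{-4s}ds\Big)^{1/2}\Big)=\Big(1+\frac{L^2}4\Big)\sqrt S .$$

Under $p$, the square of the left side has expectation $D_{\rm KL}(p\|q)-D_{\rm KL}(p_T\|q_T)$, by the dissipation identity at the end of Appendix A. Applying (4) with $p$ and $q$ exchanged gives

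$$(1-\kappa_T^2)\,D_{\rm KL}(p\|q)\le(1+L^2/4)^2\,\mathbb E_pS . \tag{31}$$

So $\delta\ge c_T\eta\,D_{\rm KL}(p\|q)\ge0$ in all cases. Summing (30) with $\pi^\star=\pi^\dagger$ proves (a). Writing $e_k^2$ for the value of $\mathbb E_pS$ at step $k$, the same sum gives

$$\eta\sum_ke_k^2\le H . \tag{32}$$

**Proof of (b).** By (21), $S\le2L^2$ and $|\ell_T(Y)-\ell_T(X_T)|\le2L\sqrt S$. Therefore

$$|F|\le|\ell|+|\ell_T(X_T)|+C\sqrt S .$$

Both $(r-1)^2$ and $r-1-\log r$ are at most $\eta^2(e^{|F|}-1)^2\le2\eta^2(\cosh2F-1)$. Convexity of $\cosh$ and the bound on $S$ give

$$\cosh2F-1\le(\cosh6\ell-1)+(\cosh6\ell_T(X_T)-1)+CS .$$

The function $u\mapsto\frac12(u^6+u^{-6})-1$ is convex. By data processing, the second bracket has $p$-expectation at most that of the first. Lemma 6 and (31) now give, at step $k$,

$$\mathbb E_p(r_k-1)^2+\mathbb E_p[r_k-1-\log r_k]\le C\eta^2e_k^2,\qquad\mathbb E_p\big(q^{(k)}/p-1\big)^2\le Ce_k^2 . \tag{33}$$

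By (29), $\log(\pi^{(N)}/\pi^{(0)})=\sum_{k<N}\log Kr_k$. Integrate this against $\pi^{(N)}-\pi^\dagger$. Use $\log Kr_k\le Kr_k-1$ under the first measure and $\log Kr_k\ge K\log r_k$ under the second. This gives

$$\begin{aligned}D_{\rm KL}(\pi^{(N)}\|\pi^{(0)})+D_{\rm KL}(\pi^\dagger\|\pi^{(N)})-H&\le\sum_{k<N}\Big(\mathbb E_{q^{(N)}}[r_k-1]-\mathbb E_p\log r_k\Big)\\&=\sum_{k<N}\mathbb E_p\Big[\Big(\frac{q^{(N)}}p-1\Big)(r_k-1)+r_k-1-\log r_k\Big]\\&\le C\eta\,e_N\sum_{k<N}e_k+C\eta H,\end{aligned} \tag{34}$$

where the last line uses Cauchy–Schwarz, (33) and (32).

Since $(e_k)$ is square summable, $\sum_{N\le m}e_N\sum_{k<N}e_k\le(\sum_{k\le m}e_k)^2=o(m)$. Hence $e_N\sum_{k<N}e_k\to0$ along a subsequence. Along it, (34) bounds $D_{\rm KL}(\pi^{(N)}\|\pi^{(0)})$, so the densities $\pi^{(N)}/\pi^{(0)}$ are uniformly integrable. A further subsequence converges weakly in $L^1(\pi^{(0)})$ to the density of a law $\pi^\infty$.

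For each $x$, the likelihood $\mathbb E_\omega\varphi_\rho(x-g(\theta,\omega))$ is bounded in $\theta$. The noisy renderings of $\pi^\infty$ therefore have density $\lim q^{(N)}$, which equals $p$ by (a). So $\pi^\infty\in\Pi$, and lower semicontinuity gives $\liminf D_{\rm KL}(\pi^{(N)}\|\pi^{(0)})\ge H$ along the subsequence. Inserting this into (34) gives $\limsup D_{\rm KL}(\pi^\dagger\|\pi^{(N)})\le C\eta H$ along it. The full sequence is non-increasing by (a), which proves (20). ∎
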